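# SOBOLEV DUALS OF ARBITRARY FINITE FRAMES AND SHARP ERROR BOUNDS IN SIGMA-DELTA QUANTIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobolev duals give error $\mathcal O(N^{-r})$ in $r$th order Sigma-Delta ($\Sigma\Delta$) quantization of frames sampled from a piecewise smooth path. We show that no path is needed if the frame vectors may be reordered, and we determine the dependence on the dimension. Every frame of $N$ vectors of norm at most one in $\mathbb R^d$, with lower frame bound $A$, has an ordering for which every stable scheme of every order $r$ has Sobolev dual error at most a constant times
$$\Big(\frac dN\Big)^r\frac{N}{\sqrt{dA}+A\sqrt{1+\log d}}.$$
The constant depends only on $r$ and the stability bound. For integers $A\le N/d$ and the classical greedy scheme, we prove a matching worst case lower bound, capped by the signal radius, that holds for all orderings and all decoders. Moreover, with the order and the ordering chosen suitably, one-bit schemes achieve error $\mathcal O\big(\sqrt d\,e^{-c\min\{N/d,\sqrt N\}}\big)$ for every unit-norm tight frame, on balls of any fixed radius less than one.

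## 1. Introduction

A redundant frame expansion allows a vector to be recovered accurately from coarsely quantized coefficients. $\Sigma\Delta$ schemes exploit the redundancy by passing each rounding error on to later coefficients. For bandlimited functions, Daubechies and DeVore [8] proved that a stable $r$th order scheme has error of order $\lambda^{-r}$ at oversampling ratio $\lambda$. Benedetto, Powell and Yılmaz [1] brought $\Sigma\Delta$ quantization to frames of $N$ vectors in $\mathbb R^d$, where $\lambda=N/d$.

In finite dimensions the choice of dual frame is important. Blum, Lammers, Powell and Yılmaz [2] introduced Sobolev duals and proved in their Theorem 5.4 that these give error $\mathcal O(N^{-r})$ for frames sampled from a fixed piecewise-$C^1$ path. Their constant depends on the path, and thus on $d$, in an unspecified way.

Later work treated other special families. Gaussian and sub-Gaussian frames give rates $\lambda^{-\alpha(r-1/2)}$ with $\alpha<1$, with high probability [13, 15]. Optimizing over $r$ gives one-bit error bounds $e^{-c\sqrt\lambda}$ for Sobolev self-dual, harmonic and sub-Gaussian frames [14, 15]. Beta duals, which use a different quantizer, give exponential accuracy for Gaussian frames and several classical frames [6, 7].

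For a general frame, the order of the vectors has to be chosen, as was already observed in [1]. Y. Wang [21] ordered arbitrary frames along short traveling salesman tours for first order schemes and canonical duals, with an exponent of $N$ that tends to zero as $d$ grows. Closest to the present paper is the work of R. Wang [20], who randomly reordered harmonic frames to move energy into low frequencies. This gives the rate $N^{-r+1/2}$ up to logarithms, where the case $r\ge2$ relies on a conjecture later proved in [10].

**Overview.** Our main result, Theorem 5.1, applies to every frame whose vectors have norm at most one. For a unit-norm tight frame it gives one ordering such that, for all $r$,
$$\|x-\tilde x\|\le C_r\|u\|_\infty\Big(\frac dN\Big)^r\min\Big\{\sqrt N,\ \frac{d}{\sqrt{1+\log d}}\Big\}.\tag{1.1}$$
Here $u$ is the state sequence of the scheme and $\tilde x$ is the Sobolev dual reconstruction. Thus the rate of [2] holds for all unit-norm tight frames, with a constant that does not depend on the frame. The rate of random frames, with $\alpha=1$, holds for all of them as well.

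Theorem 6.1 shows that when $d$ divides $N$, both terms in the minimum are of the right order in the worst case, including the logarithm. Corollary 7.2 gives one-bit error bounds with exponent $\min\{\lambda,\sqrt N\}$ in place of $\sqrt\lambda$. The orderings are obtained from existence theorems, and we make no claim about the cost of computing them.

Section 2 collects tools for finite frames, and Section 3 reviews $\Sigma\Delta$ schemes and Sobolev duals. Section 4 constructs the orderings. The main theorem is proved in Section 5 and the lower bound in Section 6. Section 7 treats one-bit quantization. The Appendix proves a lemma used in Section 4.

## 2. Finite frames

We identify vectors $e_1,\dots,e_N\in\mathbb R^d$ with the $d\times N$ matrix $E$ that has them as columns. They form a *frame with lower bound* $A>0$ if $EE^*\succeq AI$. We call the frame *bounded* if $\|e_n\|\le1$ for all $n$, in which case $Ad\le N$. A unit-norm tight frame has $EE^*=(N/d)I$. An *ordering* of $E$ is obtained by permuting its columns. Throughout,
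$$\lambda=N/d,\qquad \kappa=1+\log d,$$
so that $1\le\kappa\le d$.

Unmarked norms are Euclidean or operator norms. We write $P_V$ for the orthogonal projection onto $V$, $b_j$ for the standard basis vectors, and $\mathbf 1$ for the vector of ones. Positive constants $C,c$ are absolute, and $C_r,c_r$ depend only on $r$. We often use that the norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks.

We need two results from the theory of interlacing families. The first, due to Marcus, Spielman and Srivastava, combines Theorems 2.7, 3.4, 4.1 and Lemma 3.5 of [17].

**Theorem 2.1** ([17]). *Let $T_1,T_2$ be symmetric $N\times N$ matrices with $T_1\mathbf 1=T_2\mathbf 1=0$. For $w>0$, let $\mathcal K_i(w)$ be the largest solution $t$ of $\frac1{N-1}\sum_\mu(t-\mu)^{-1}=w$, where $\mu$ runs over the eigenvalues of $T_i$ on $\mathbf 1^\perp$. There is a permutation matrix $\Pi$ such that, for all $w>0$, every eigenvalue of $\Pi T_1\Pi^*+T_2$ is at most $\max\{0,\ \mathcal K_1(w)+\mathcal K_2(w)-1/w\}$.*

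The second is the Kyng–Luh–Song form of the Kadison–Singer theorem.

**Theorem 2.2** ([16, Corollary 1.6]). *For any finitely many vectors $z_i$ there are signs $\epsilon_i$ with*
$$\Big\|\sum_i\epsilon_iz_iz_i^*\Big\|\le4\Big\|\sum_i\|z_i\|^2z_iz_i^*\Big\|^{1/2}.$$

The following consequence comes from the repeated halving argument of [18, 5]. We give the proof in the form needed here.

**Lemma 2.3.** *Let $X_n$ be finitely many random vectors in a finite dimensional Euclidean space. Suppose that $\|X_n\|\le a$ and $T=\sum_n\mathbb EX_nX_n^*\preceq BI$, where $B\ge a^2$. Then one can choose a value $x_n$ of each $X_n$ so that*
$$\Big\|\sum_nx_nx_n^*-T\Big\|\le Ca\sqrt B.$$

*Proof.* By scaling, assume $B=1$ and $0<a\le1$. Given a list of $2^i$ values of each $X_n$, put $T_i=2^{-i}\sum xx^*$, summing over all entries of all lists. By the law of large numbers, for some $k$ there are lists of length $2^k$ with $\|T_k-T\|\le a$.

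Given lists of length $2^i$ with $i\ge1$, split each list into pairs $x,x'$ and form the vectors $z=2^{-i/2}(x,x')$. Then $\|z\|^2\le2^{1-i}a^2$ and $\|\sum zz^*\|\le2\|T_i\|$. Theorem 2.2 gives signs with
$$\Big\|\sum\epsilon zz^*\Big\|\le8a2^{-i/2}\|T_i\|^{1/2}.$$
Keep $x$ if $\epsilon=1$, and keep $x'$ otherwise. For the resulting lists, $T_{i-1}-T_i$ is the difference of the two diagonal blocks of $\sum\epsilon zz^*$. Hence
$$\|T_{i-1}-T_i\|\le16a2^{-i/2}\|T_i\|^{1/2}.$$
It follows that $\|T_{i-1}\|^{1/2}\le\|T_i\|^{1/2}+8a2^{-i/2}$, so $\|T_i\|^{1/2}\le21$ for all $i$. Summing the increments gives $\|T_0-T\|\le Ca$. $\square$

## 3. Sigma-Delta quantization and Sobolev duals

Let $D$ be the $N\times N$ matrix with $(Df)_n=f_n-f_{n+1}$, where $f_{N+1}=0$. Then $S=(D^*)^{-1}$ is the summation operator $(Sy)_n=y_1+\dots+y_n$, and
$$\langle f,y\rangle=\langle D^rf,S^ry\rangle.\tag{3.1}$$

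An $r$th order $\Sigma\Delta$ scheme recursively replaces the coefficients $y=E^*x$ by a vector $q$ with entries in a finite alphabet. Its state sequence is $u=S^r(y-q)$. The scheme is *stable* for inputs $\|y\|_\infty\le\eta$ if $\|u\|_\infty$ is bounded for such inputs, independently of $N$. For a bounded frame, this covers all $\|x\|\le\eta$. Our upper bounds use no other property of the scheme, so they apply to all schemes considered in [2].

The $r$th order *Sobolev dual* of $E$, introduced in [2], is $F=(S^rE^*)^\dagger S^r$, where $\dagger$ denotes the pseudoinverse. Put
$$\sigma_r(E)=\min_{\|x\|=1}\|S^rE^*x\|.$$
Since $x-Fq=(S^rE^*)^\dagger u$, we have
$$\|x-Fq\|\le\frac{\sqrt N\,\|u\|_\infty}{\sigma_r(E)}.\tag{3.2}$$

**Example 3.1. The greedy scheme.** Let $Q$ round to the nearest point of $\{k\delta:k\in\mathbb Z,\ |k|\le K\}$, where $K\delta\ge\eta+2^{r-1}\delta$. With $u^j=S^j(y-q)$ and $u^j_0=0$, set
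$$q_n=Q(y_n+u^1_{n-1}+\dots+u^r_{n-1}).$$
The argument of $Q$ equals $u_n^r+q_n$. If $\|y\|_\infty\le\eta$, induction gives $|u^j_n|\le2^{r-j}\delta/2$. So the scheme is stable, with $\|u\|_\infty\le\delta/2$. If $q_1=\dots=q_{n-1}=0$, the argument of $Q$ is $(S^ry)_n$. Therefore
$$\|S^ry\|_\infty<\delta/2\quad\Longrightarrow\quad q=0.\tag{3.3}$$

**Example 3.2. A bad ordering.** Let $d=1$, and let $e_n=\pm1$ periodically repeat the coefficients of $\prod_{j=0}^{r-1}(1-z^{2^j})$. This is a unit-norm tight frame. The polynomial is divisible by $(1-z)^r$, so the entries of $S^rE^*$ are bounded independently of $N$. By (3.3), a fixed interval of signals is quantized to $0$ for all $N$. Hence a theorem for general frames must allow reordering.

## 4. Orderings of finite frames

In this section we construct orderings for which $\sigma_r$ is large. By (3.1), it is enough that every coefficient vector $E^*x$ correlate with a slowly varying sequence. This low frequency viewpoint comes from [13, 20], and the use of smoothly terminating sequences goes back to [3].

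Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$.

**Definition 4.1.** Let $\ell$ be a positive integer and let $I=\{a+1,\dots,b\}\subseteq\{1,\dots,N\}$ have at least $2\ell$ elements. The *$\ell$-window* on $I$ is
$$f(n)=\psi\Big(\frac{n-a}\ell\Big)-\psi\Big(\frac{n-b+\ell}\ell\Big).$$
The first $\ell$ and last $\ell$ positions of $I$ are its *ramp positions*.

The window vanishes off $I$ and equals $1$ between the ramps. Its $2\ell$ ramp values lie in $[0,1]$ and do not depend on $I$. Also, $\langle f,\mathbf 1\rangle=|I|-\ell$.

**Lemma 4.2.** *If $f_j$ are $\ell$-windows on disjoint intervals, then for all $r\ge1$ and $y\in\mathbb R^N$,*
$$\|S^ry\|\ge c_r\ell^{r-1/2}\Big(\sum_j\langle f_j,y\rangle^2\Big)^{1/2}.$$

*Proof.* The formula defining $f_j$ vanishes for $n>N$. Hence $D^rf_j$ is an $r$th difference of that formula, and its entries are at most $2\|\psi^{(r)}\|_\infty\ell^{-r}$ in size. The $n$th entry vanishes unless $\{n,\dots,n+r\}$ contains a ramp position of $f_j$. This happens for at most $2(\ell+r)$ indices $n$ for each $j$, and for at most $r+1$ indices $j$ for each $n$. Thus
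$$\Big\|D^r\sum_ja_jf_j\Big\|\le C_r\ell^{1/2-r}\|a\|.$$
Take $a_j=\langle f_j,y\rangle$ and apply (3.1). $\square$

The next lemma moves a definite share of every coefficient vector into a prescribed subspace. Constant sequences are fixed by all permutations, so they need separate treatment, as in [20].

**Lemma 4.3.** *Let $E$ be any frame for $\mathbb R^d$. Let $V\subseteq\mathbb R^N$ be a subspace of dimension at least $4d+1$, and put $\gamma=\|P_V\mathbf 1\|/\sqrt N$. There is an ordering $\widetilde E$ of $E$ such that*
$$\|P_V\widetilde E^*x\|\ge\frac{\gamma}{3\sqrt\lambda}\|E^*x\|\qquad\text{for all }x\in\mathbb R^d.$$

*Proof.* Choose a $4d$-dimensional subspace $V_0\subseteq V\cap\mathbf 1^\perp$. Choose a $d$-dimensional subspace $U_0\subseteq\mathbf 1^\perp$ that contains the projection of the range of $E^*$ onto $\mathbf 1^\perp$. We apply Theorem 2.1 to
$$T_1=P_{U_0},\qquad T_2=P_{\mathbf 1^\perp}-P_{V_0}.$$

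Define $0<\alpha<\beta\le\pi/2$ by $\sin^2\alpha=d/(N-1)$ and $\sin\beta=2\sin\alpha$. If a fraction $p$ of the eigenvalues equal $1$ and the rest equal $0$, then $\mathcal K(1/z)$ solves $t^2-(1+z)t+(1-p)z=0$. For $T_1$ and $T_2$, the fractions are $\sin^2\alpha$ and $\cos^2\beta$. Hence for $z>0$,
$$\mathcal K_1(1/z)+\mathcal K_2(1/z)-z\le1+\tfrac12\big(|z-e^{2i\alpha}|+|z+e^{2i\beta}|\big).$$
The segment from $e^{2i\alpha}$ to $-e^{2i\beta}$ has length $2\cos(\beta-\alpha)$. It meets the real axis at
$$z=\frac{\sin(2\beta-2\alpha)}{\sin2\alpha+\sin2\beta}>0.$$
With this $z$, we obtain a permutation matrix $\Pi$ such that $\|\Pi T_1\Pi^*+T_2\|\le1+\cos(\beta-\alpha)$.

Let $y_0\in\Pi U_0$ be a unit vector. If $T_2y_0\ne0$, put $y'=T_2y_0/\|T_2y_0\|$. Then $\Pi T_1\Pi^*+T_2$ dominates $y_0y_0^*+y'y'^*$, which has norm $1+\|T_2y_0\|$. So in all cases $\|T_2y_0\|\le\cos(\beta-\alpha)$, and
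$$\|P_{V_0}y_0\|\ge\sin(\beta-\alpha)\ge\sin\beta-\sin\alpha\ge\lambda^{-1/2}.$$

Set $\widetilde E=E\Pi^*$ and write $y=\widetilde E^*x=y_0+y_1$, with $y_0\in\Pi U_0$ and $y_1$ constant. Since $P_{V_0}y=P_{V_0}y_0$, we have $\|y_0\|\le\sqrt\lambda\,\|P_Vy\|$. Also,
$$\gamma\|y_1\|=\|P_Vy_1\|\le\|P_Vy\|+\|y_0\|.$$
Together these give $\gamma\|y\|\le3\sqrt\lambda\,\|P_Vy\|$. $\square$

**Proposition 4.4.** *Every frame with lower bound $A$ has an ordering $\widetilde E$ such that $\sigma_r(\widetilde E)\ge c_r\lambda^{r-1/2}\sqrt A$ for all $r\ge1$.*

*Proof.* Put $K=4d+1$. If $N<2K$, then $\lambda<10$, and the claim follows from $\|S^ry\|\ge2^{-r}\|y\|$.

Otherwise, let $\ell=\lfloor N/(2K)\rfloor$, so that $\ell\ge N/(4K)\ge\lambda/20$. Let $V$ be spanned by $\ell$-windows $f_1,\dots,f_K$ on disjoint intervals of length $2\ell$. We have $\langle f_j,\mathbf 1\rangle=\ell$ and $\ell/2\le\|f_j\|^2\le\ell$. Thus $\gamma^2\ge K\ell/N\ge1/4$. For the ordering in Lemma 4.3 and $y=\widetilde E^*x$,
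$$\sum_j\langle f_j,y\rangle^2\ge\frac\ell2\|P_Vy\|^2\ge\frac{\ell A}{72\lambda}\|x\|^2\ge cA\|x\|^2.$$
Now apply Lemma 4.2. $\square$

To do better when $A$ is large, we group together vectors that point in similar directions. The group sums form a condensation of the frame in the sense of [6]. The next lemma is proved in the Appendix.

**Lemma 4.5.** *There is an absolute constant $C_1\ge1$ with the following property. Let $\{v_n\}_{n\in J}\subset\mathbb R^d$ be a finite family with*
$$\|v_n\|\le1,\qquad\sum_{n\in J}v_nv_n^*=BI,\qquad B\ge C_1d/\kappa.$$
*Then there are an integer $d\le m\le Cd$ and pairwise disjoint sets $I_1^\pm,\dots,I_m^\pm\subseteq J$ such that the matrix*
$$M=\sum_{j=1}^mb_j\Big(\sum_{n\in I_j^+}v_n-\sum_{n\in I_j^-}v_n\Big)^*$$
*satisfies $\|Mx\|\ge cB\sqrt{\kappa/d}\,\|x\|$ for all $x$.*

**Proposition 4.6.** *There is an absolute constant $C_2\ge1$ such that every bounded frame with lower bound $A\ge C_2d/\kappa$ has an ordering $\widetilde E$ with*
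$$\sigma_r(\widetilde E)\ge c_r\lambda^{r-1/2}A\sqrt{\kappa/d}\qquad\text{for all }r\ge1.$$

*Proof.* We take $C_2$ sufficiently large, and note that $\lambda\ge A\ge C_2$. The groups from Lemma 4.5 will lie between the ramps of windows. The ramp positions will be filled by other vectors, whose contributions nearly cancel.

(i) *Reserving vectors for the ramps.* Let
$$w_n=\big(\sqrt A\,(EE^*)^{-1/2}e_n,\ \sqrt{A/N}\big)\in\mathbb R^{d+1}.$$
Then $\|w_n\|^2\le2$ and $\sum w_nw_n^*\preceq2AI$. Apply Lemma 2.3 to random vectors equal to $w_n$ or $0$ with equal probability. This gives a set $J$ with
$$\Big\|\sum_{n\in J}w_nw_n^*-\frac12\sum_{n=1}^Nw_nw_n^*\Big\|\le C\sqrt A\le\frac A4.$$
The two diagonal blocks show that $G=\sum_{n\in J}e_ne_n^*\succeq\frac14EE^*$ and $|J|\le3N/4$.

Put $B=A/4$, $T=\sqrt B\,G^{-1/2}$ and $v_n=Te_n$. Then
$$\|T\|\le1,\qquad\sum_{n\in J}v_nv_n^*=BI,\qquad\sum_{n=1}^Nv_nv_n^*\preceq4BI.$$
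Since $\langle x,e_n\rangle=\langle T^{-1}x,v_n\rangle$ and $\|T^{-1}x\|\ge\|x\|$, it suffices to order the $v_n$. Let $m$, $I_j^\pm$ and $M$ be given by Lemma 4.5, and put $\ell=\lfloor N/(16m)\rfloor\ge c\lambda$.

(ii) *Balancing the ramps.* Take $4m\ell$ of the $v_n$ with $n\notin J$. Sort them by decreasing norm and deal them cyclically into $m$ classes. In each class, the squared norm of every vector after the first is at most the average over the $m$ vectors preceding it in the sorted list. So the squared norms in each class sum to at most $1+4Bd/m\le5B$.

Split class $j$ into pairs $v_{jk},v'_{jk}$, for $1\le k\le2\ell$. Let $t_1,\dots,t_{2\ell}$ be the ramp values of an $\ell$-window, and put $z_{jk}=t_k(v_{jk}-v'_{jk})$. Then
$$\sum_{j,k}z_{jk}z_{jk}^*\preceq8BI,\qquad\sum_k\|z_{jk}\|^2\le10B\quad\text{for each }j.$$
Apply Theorem 2.2 to the vectors $\|z_{jk}\|^{-1/2}(z_{jk},\|z_{jk}\|b_j)$ with $z_{jk}\ne0$. The matrix on the right side of that theorem has norm at most $2(8B+10B)=36B$. Taking the off-diagonal block gives signs for which
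$$Z=\sum_{j,k}\epsilon_{jk}b_jz_{jk}^*\qquad\text{satisfies}\qquad\|Z\|\le24\sqrt B.$$
After interchanging $v_{jk}$ and $v_{jk}'$ where necessary, we may assume that all signs are $+1$.

(iii) *The ordering.* For each $j$, form the two strings
$$v_{j1},\dots,v_{j\ell},\ \{v_n\}_{n\in I_j^+},\ v_{j,\ell+1},\dots,v_{j,2\ell}$$
and
$$v'_{j1},\dots,v'_{j\ell},\ \{v_n\}_{n\in I_j^-},\ v'_{j,\ell+1},\dots,v'_{j,2\ell}.$$
Concatenate all $2m$ strings and put the unused vectors last. Let $f_j^+,f_j^-$ be the $\ell$-windows on the intervals occupied by the two $j$th strings.

If $y$ is the coefficient vector of $x$ in this ordering, then $\langle f_j^+-f_j^-,y\rangle$ is the $j$th entry of $(M+Z)x$. For large $C_2$, the term $24\sqrt B$ is at most half the lower bound for $M$ in Lemma 4.5. Hence
$$\sum_{j,\pm}\langle f_j^\pm,y\rangle^2\ge\tfrac12\|(M+Z)x\|^2\ge c\,\frac{A^2\kappa}{d}\|x\|^2.$$
Lemma 4.2 completes the proof. $\square$

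## 5. Signal reconstruction with Sobolev duals of ordered frames

We now prove the main result. Define
$$\mathcal R_r(N,d,A)=\Big(\frac dN\Big)^r\frac{N}{\sqrt{dA}+A\sqrt{1+\log d}}.$$

**Theorem 5.1.** *Let $E$ be a frame for $\mathbb R^d$ of $N$ vectors of norm at most one, with lower bound $A$. There is an ordering $\widetilde E$ of $E$, independent of the signal, the scheme and its order, with the following property.*

*Let $r\ge1$ and $x\in\mathbb R^d$. Suppose that an $r$th order $\Sigma\Delta$ scheme quantizes $\widetilde E^*x$ to $q$, with state sequence $u$. If $F$ is the $r$th order Sobolev dual of $\widetilde E$, then*
$$\|x-Fq\|\le C_r\|u\|_\infty\,\mathcal R_r(N,d,A).$$
*The constant $C_r$ depends only on $r$.*

*Proof.* If $A<C_2d/\kappa$, use the ordering of Proposition 4.4 and note that $A\sqrt{\kappa/d}\le\sqrt{C_2A}$. Otherwise, use the ordering of Proposition 4.6 and note that $\sqrt A\le A\sqrt{\kappa/d}$. In both cases,
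$$\sigma_r(\widetilde E)\ge c_r\lambda^{r-1/2}\big(\sqrt A+A\sqrt{\kappa/d}\big)=\frac{c_r\sqrt N}{\mathcal R_r(N,d,A)}.$$
The result follows from (3.2). $\square$

Taking $A=N/d$ gives (1.1). For fixed $d$, every sequence of bounded frames with $A\ge\alpha N$, for some $\alpha>0$, has error $\mathcal O(N^{-r})$ under stable schemes after ordering. For the frames considered in [2], the same method shows that the given order can be kept.

**Example 5.2. Frame paths.** Let $e:[0,1]\to\mathbb R^d$ be Riemann integrable, with components linearly independent in $L^2[0,1]$. Scale it so that $\|e(t)\|\le1$, and put $e_n=e(n/N)$.

The function $x\mapsto\max_t|\int_0^t\langle x,e(s)\rangle\,ds|$ is a norm on $\mathbb R^d$, and the Riemann sums converge uniformly in $t$. So there is $\theta>0$ such that, for large $N$, each unit vector $x$ has an interval $I$ with $|\sum_{n\in I}\langle x,e_n\rangle|\ge\theta N$. In particular, $|I|\ge\theta N$. The $\lfloor\theta N/2\rfloor$-window $f$ on $I$ satisfies $|\langle f,E^*x\rangle|\ge\theta N/2$. Lemma 4.2 gives $\sigma_r(E)\ge c_r(\theta N)^{r+1/2}$. With (3.2), this recovers [2, Theorem 5.4] without differentiability.

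## 6. Lower bounds for the reconstruction error

This section shows that $\mathcal R_r$ cannot be improved as a bound for all frames and all stable schemes, even with nonlinear reconstruction.

**Theorem 6.1.** *Let $N,d,A$ be positive integers with $Ad\le N$. There is a tight frame with bound $A$, consisting of $Ad$ unit vectors and $N-Ad$ zero vectors, with the following property. For every ordering of the frame and every $r\ge1$, if $q(x)$ is the output of the scheme in Example 3.1, then every map $\mathcal D:\mathbb R^N\to\mathbb R^d$ satisfies*
$$\sup_{\|x\|\le\eta}\|x-\mathcal D(q(x))\|\ge\min\{\eta,\ c_r\delta\,\mathcal R_r(N,d,A)\}.$$
*When $N=Ad$, this is a unit-norm tight frame.*

*Proof.* (i) *The frame.* Take the union of $A$ independent Haar distributed orthonormal bases. For a set $I$ of $k$ of these vectors, let $e_I$ be their sum. It has the form $\sum_i\sqrt{k_i}\,\theta_i$, where $\sum_ik_i=k$ and the $\theta_i$ are independent uniform unit vectors. For a unit vector $x$ we have $\mathbb Ee^{t\langle\theta_i,x\rangle}\le e^{t^2/(2d)}$, and therefore
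$$\mathbb P(\langle e_I,x\rangle>t)\le e^{-dt^2/(2k)}.$$

Put $L_k=1+\log(Ad/k)$ and $t^2=4k(d+kL_k)/d$. There are at most $e^{kL_k}$ sets of size $k$, and the sphere has a $\frac12$-net with at most $5^d$ points. A union bound over sets, net points and $k$ has total probability at most $\sum_{k\ge1}e^{-k}<1$. We may thus fix bases for which
$$\|e_I\|\le4\big(\sqrt k+k\sqrt{L_k/d}\big)\qquad\text{for all }I,\quad k=|I|.$$
Add the zero vectors, and fix $r$ and an ordering.

Put $k_0=4rA$ and $\rho=\sqrt{k_0}+k_0\sqrt{\kappa/d}$. For $k\le k_0$ we have $L_k\le\kappa+\log(k_0/k)\le\kappa k_0/k$. Hence
$$\|e_I\|\le4\rho\sqrt{|I|/k_0}\qquad\text{whenever }|I|\le k_0.\tag{6.1}$$

(ii) *Resetting the partial sums.* Let $\ell=\lceil4r\lambda\rceil$. Mark every $\ell$th position, and also the position of every $k_0$th nonzero vector. At most $d/(2r)$ positions are marked. Let $H$ be the space of all $x$ for which $y=E^*x$ satisfies $(S^jy)_n=0$ for $1\le j\le r$ and all marked $n$. Then $h=\dim H\ge d/2$.

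For $x\in H$, all $r$ summations restart after each mark. Therefore
$$\|S^ry\|_\infty\le\ell^{r-1}\|Sy\|_\infty.$$
Number the nonzero vectors $1,\dots,Ad$ in their order of appearance. Each entry of $Sy$ equals $\langle x,e_I\rangle$ for a run $I$ of at most $k_0$ consecutive numbers. Such a run is a disjoint union of dyadic intervals of lengths $2^i\le k_0$, with at most two of each length.

(iii) *Choosing a signal.* Following Gluskin [11], we use Šidák's inequality [19]: the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

Let $g$ be a standard Gaussian vector in $H$. For each dyadic interval $I\subseteq\{1,\dots,Ad\}$ with $s=k_0/|I|\ge1$, consider the condition
$$|\langle g,e_I\rangle|\le4T\rho s^{-1/4}.\tag{6.2}$$
By (6.1), it fails with probability at most $2e^{-T^2\sqrt s/2}$. There are at most $ds$ intervals for each $s$, and the values of $s$ form a geometric progression with ratio $2$. So for a large absolute constant $T$, all conditions (6.2) hold with probability at least
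$$\exp\Big(-4d\sum_sse^{-T^2\sqrt s/2}\Big)\ge e^{-d}.$$
On the other hand, bounding the Gaussian density by its maximum gives
$$\mathbb P(\|g\|\le e^{-3}\sqrt h)\le e^{-5h/2}<e^{-d}.$$
Hence some $x\in H$ satisfies all of (6.2) and has $\|x\|\ge c\sqrt d$. By (ii),
$$\|S^rE^*x\|_\infty\le C\ell^{r-1}\rho\le\frac{C_r\sqrt d}{\mathcal R_r(N,d,A)}.$$

Rescale $x$ to have norm $\min\{\eta,c_r\delta\mathcal R_r(N,d,A)\}$. If $c_r$ is small enough, then $\|S^rE^*x\|_\infty<\delta/2$. By (3.3), $q(x)=q(-x)=0$. One of $x$ and $-x$ is at distance at least $\|x\|$ from $\mathcal D(0)$. $\square$

## 7. One-bit quantization

In order to let $r$ grow with $N$, we need a constant that is explicit in $r$. In this section the ordering may depend on $r$.

**Theorem 7.1.** *For every $r\ge1$, every frame with lower bound $A$ has an ordering such that, for any $r$th order $\Sigma\Delta$ scheme, the $r$th order Sobolev dual $F$ satisfies*
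$$\|x-Fq\|\le3\sqrt{2r+1}\,\frac N{\sqrt{dA}}\Big(\frac{2\pi(2d+r)}N\Big)^r\|u\|_\infty.$$

*Proof.* Put $K=2d+r$. If $N\le2K$, use (3.2) and $\sigma_r\ge2^{-r}\sqrt A$.

Suppose $N>2K$. Let $V$ consist of the real trigonometric polynomials on $\mathbb Z/N\mathbb Z$ of degree at most $K$ that vanish at $1,\dots,r$. Then $\dim V\ge2K+1-r\ge4d+1$. The periodic extension of $f\in V$ vanishes at $N+1,\dots,N+r$, so $D^rf$ equals the cyclic $r$th difference of $f$. Parseval's identity gives $\|D^rf\|\le(2\pi K/N)^r\|f\|$. By (3.1),
$$\|P_Vy\|\le(2\pi K/N)^r\|S^ry\|.$$

The function $f_0(n)=\prod_{j=1}^r\sin^2(\pi(n-j)/N)$ is a nonzero, nonnegative element of $V$. It has at most $2r+1$ nonzero Fourier coefficients, and none is larger in modulus than its mean. Hence
$$\gamma\ge\frac{\langle f_0,\mathbf 1\rangle}{\sqrt N\,\|f_0\|}\ge\frac1{\sqrt{2r+1}}.$$
Lemma 4.3 and (3.2) now give the result. $\square$

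Güntürk [12], see also [9], constructed for each $0<\eta<1$ and each $r$ an $r$th order scheme with alphabet $\{-1,1\}$ such that
$$\|y\|_\infty\le\eta\quad\Longrightarrow\quad\|u\|_\infty\le(K_\eta r)^r,$$
where $K_\eta\ge1$ depends only on $\eta$. We optimize over $r$ as in [12, 14].

**Corollary 7.2.** *Let $0<\eta<1$. For every bounded frame with lower bound $A$, there are an ordering and a stable one-bit $\Sigma\Delta$ scheme for which Sobolev dual reconstruction gives*
$$\sup_{\|x\|\le\eta}\|x-Fq\|\le C_\eta\frac N{\sqrt{dA}}\exp\big(-c_\eta\min\{N/d,\sqrt N\}\big).$$
*For unit-norm tight frames, the factor $N/\sqrt{dA}$ can be replaced by $\sqrt d$. The constants depend only on $\eta$.*

*Proof.* Put $\Lambda=\min\{\lambda,\sqrt N\}$ and $a=(6\pi e^2K_\eta)^{-1}$. If $a\Lambda<1$, apply Theorem 7.1 with $r=1$. Otherwise take $r=\lfloor a\Lambda\rfloor$. Then $r(2d+r)/N\le3a$, and Theorem 7.1 bounds the error by
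$$3\sqrt{2r+1}\,e^{-2r}\frac N{\sqrt{dA}}\le3e^{1-a\Lambda}\frac N{\sqrt{dA}}.$$
For unit-norm tight frames, $N/\sqrt{dA}=\sqrt{d\lambda}\le\sqrt d\,\Lambda$. The factor $\Lambda$ is absorbed by changing the constants. $\square$

By volume comparison, every $N$-bit encoding of the ball of radius $\eta$ has worst case error at least $\eta2^{-\lambda}$. So for unit-norm tight frames with $C_\eta\kappa\le\lambda\le d$, where $C_\eta$ is large enough, the exponent in Corollary 7.2 is optimal up to a factor depending only on $\eta$. For fixed $d$ and $N\to\infty$, the bound remains root-exponential.

## Appendix

This appendix proves Lemma 4.5. We first assign the vectors to groups fractionally, and then round the assignment.

*Proof of Lemma 4.5.* Discard any zero vectors. We shall construct $m\le Cd$ and vectors $p_n\in\mathbb R^m$ such that
$$\|p_n\|_1\le\|v_n\|\quad\text{for all }n,\qquad\sum_n\|v_n\|\,|p_n(j)|\le B\quad\text{for all }j,\tag{A.1}$$
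$$\Big\|\sum_n\langle x,v_n\rangle p_n\Big\|^2\ge c\,\frac{B^2\kappa}d\|x\|^2\quad\text{for all }x.\tag{A.2}$$
It suffices to obtain (A.1) up to an absolute factor, since the $p_n$ can be rescaled.

Put $\theta_n=v_n/\|v_n\|$ and $\mu_n=\|v_n\|^2/(Bd)$. Then $\mu$ is a probability measure on $J$, and $Wx=(\sqrt d\,\langle x,\theta_n\rangle)_n$ is an isometry from $\mathbb R^d$ into $L^2(\mu)$. In steps (i)–(iii) we assume $d\ge d_0$, where $d_0$ is a large absolute constant.

(i) *Random groups.* Let $\zeta$ be a standard normal variable and put $\tau=\sqrt{(\log d)/10}\ge1$. Define
$$\phi(t)=L\min\{(t-\tau)_+,1\},$$
with $L$ chosen so that $\mathbb E\phi(\zeta)=1$. Since $1/L\ge\mathbb P(\tau+1\le\zeta\le\tau+2)\ge ce^{-\tau^2}$, we have $1\le L\le Cd^{1/10}$.

For a standard Gaussian vector $g\in\mathbb R^d$, put
$$\Phi_g(n)=\phi(\langle g,\theta_n\rangle),\qquad s_g=\sqrt d\,W^*\Phi_g=d\sum_n\mu_n\Phi_g(n)\theta_n.$$
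Then $0\le\Phi_g\le L$ and $\mathbb E\Phi_g=1$. The map $g\mapsto\Phi_g\in L^2(\mu)$ is $(L/\sqrt d)$-Lipschitz, and $g\mapsto s_g$ is $L$-Lipschitz. By the Gaussian Poincaré inequality $\operatorname{Var}f\le\operatorname{Lip}(f)^2$, see [4], the covariance operator of $\Phi_g$ has norm at most $L^2/d$. Moreover,
$$\mathbb E\,\langle s_g,x\rangle\langle g,x\rangle=\mathbb E[\zeta\phi(\zeta)]\,\|x\|^2\ge\tau\|x\|^2.$$
The Cauchy–Schwarz inequality gives $\Gamma=\mathbb Es_gs_g^*\succeq\tau^2I$.

(ii) *Selecting $\mathcal O(d)$ groups.* Consider
$$X_g=\Big(\Gamma^{-1/2}s_g,\ \frac{\sqrt d}L(\Phi_g-1),\ 1\Big)\in\mathbb R^d\oplus L^2(\mu)\oplus\mathbb R.$$
By (i), $\mathbb EX_gX_g^*\preceq3I$ and $\|X_g\|^2\le3dL^2$. Let $\Omega$ be the event that
$$\|\Gamma^{-1/2}s_g\|\le2\sqrt d\qquad\text{and}\qquad\int\Phi_g\,d\mu\le2.$$
These two functions of $g$ have means at most $\sqrt d$ and $1$, and Lipschitz constants at most $L$ and $L/\sqrt d$, respectively. The Gaussian concentration inequality $\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/(2\operatorname{Lip}(f)^2)}$, see [4], gives $\mathbb P(\Omega^c)\le2e^{-d/(2L^2)}$.

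Conditioning on $\Omega$ therefore changes $\mathbb EX_gX_g^*$ by at most $6dL^2\,\mathbb P(\Omega^c)\le1/4$ in norm. On $\Omega$ we have $\|X_g\|^2\le6d$. Apply Lemma 2.3 to $m_0=C_3d$ copies of the conditioned vector, where $C_3$ is a large absolute integer. We obtain $g_1,\dots,g_{m_0}\in\Omega$ with
$$\Big\|\frac1{m_0}\sum_jX_{g_j}X_{g_j}^*-\mathbb EX_gX_g^*\Big\|\le\frac12.$$
Write $s_j=s_{g_j}$, $\Phi_j=\Phi_{g_j}$ and $\overline\Phi=m_0^{-1}\sum_j\Phi_j$. The $(1,1)$ and $(2,3)$ blocks of this estimate give
$$\frac1{m_0}\sum_js_js_j^*\succeq\frac{\tau^2}2I,\qquad\|\overline\Phi-1\|_{L^2(\mu)}\le\frac L{2\sqrt d}.\tag{A.3}$$

(iii) *Removing overused vectors.* By (A.3), the set $J_0=\{\overline\Phi>2\}$ has $\mu(J_0)\le L^2/d$. Let $\Phi_j'$ equal $\Phi_j$ off $J_0$ and $0$ on $J_0$, and put $s_j'=\sqrt d\,W^*\Phi'_j$. Then
$$\|s_j-s_j'\|\le\sqrt d\,L\sqrt{\mu(J_0)}\le L^2.$$

Let $H$ be spanned by the eigenvectors of $m_0^{-1}\sum_js_j's_j'^*$ with eigenvalue less than $\tau^2/9$. By (A.3), each unit vector $w\in H$ satisfies
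$$\frac1{m_0}\sum_j\langle s_j-s'_j,w\rangle^2\ge\Big(\frac\tau{\sqrt2}-\frac\tau3\Big)^2\ge\frac19.$$
Summing over an orthonormal basis of $H$ gives $h=\dim H\le9L^4\le Cd^{2/5}$.

Define the first $m_0$ coordinates of $p_n$ by
$$p_n(j)=\|v_n\|\Phi_j'(n)/m_0.$$
They are nonnegative and sum to at most $2\|v_n\|$. Since $g_j\in\Omega$, we also have $\sum_n\|v_n\|p_n(j)\le2Bd/m_0\le2B$. Finally, $\sum_np_n(j)v_n=Bs_j'/m_0$. So these coordinates contribute at least
$$\frac{B^2\tau^2}{9m_0}\|P_{H^\perp}x\|^2\ge c\,\frac{B^2\kappa}d\|P_{H^\perp}x\|^2$$
to the left side of (A.2).

(iv) *The remaining directions.* If $d<d_0$, omit the coordinates above and take $H=\mathbb R^d$. In both cases, $h=\dim H\le Cd^{2/5}$.

For each vector $w$ in an orthonormal basis of $H$, append to $p_n$ exactly $\lceil\kappa\rceil$ coordinates equal to $\langle v_n,w\rangle/\sqrt d$. This adds $\lceil\kappa\rceil h\le Cd$ coordinates. It increases $\|p_n\|_1$ by at most $\lceil\kappa\rceil\sqrt{h/d}\,\|v_n\|\le C\|v_n\|$. Each new coordinate satisfies
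$$\sum_n\|v_n\|\,\frac{|\langle v_n,w\rangle|}{\sqrt d}\le\frac{\sqrt{Bd}\,\sqrt B}{\sqrt d}=B.$$
Together, the new coordinates contribute $\lceil\kappa\rceil B^2d^{-1}\|P_Hx\|^2$ to the left side of (A.2). After rescaling, (A.1) and (A.2) both hold.

(v) *Rounding.* Let $\xi_n$ equal $\operatorname{sign}(p_n(j))\,b_j$ with probability $|p_n(j)|$, for $1\le j\le m$, and $0$ with the remaining probability. Put
$$X_n=\|v_n\|^{1/2}(\theta_n,\xi_n)\quad\text{if }\xi_n\ne0,\qquad X_n=0\quad\text{otherwise}.$$
Then $\|X_n\|^2\le2$, and the lower left block of $X_nX_n^*$ is $\xi_nv_n^*$. By (A.1), both diagonal blocks of $\sum_n\mathbb EX_nX_n^*$ are at most $BI$. Since $B\ge1$, Lemma 2.3 gives values of the $\xi_n$ with
$$\Big\|\sum_n\xi_nv_n^*-\sum_np_nv_n^*\Big\|\le C\sqrt B.$$

Set $I_j^\pm=\{n:\xi_n=\pm b_j\}$. These sets are pairwise disjoint, and $M=\sum_n\xi_nv_n^*$. By (A.2),
$$\|Mx\|\ge\big(cB\sqrt{\kappa/d}-C\sqrt B\big)\|x\|.$$
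The hypothesis gives $B\sqrt{\kappa/d}\ge\sqrt{C_1B}$, so the second term is absorbed when $C_1$ is large. In particular $M$ is injective, and hence $m\ge d$. $\square$
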